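# Kinks in the loss create bad local minima in ResNets: an exact criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawaguchi and Bengio proved that, for convex differentiable losses, every local minimum of a ResNet with sufficiently few outputs is at least as good as the best linear predictor. We determine how far differentiability can be relaxed. The guarantee holds if no hyperplane through the origin has its normal in the span of the subgradient jumps occurring on it. For nondegenerate losses, this condition is also necessary, however wide the network is. Thus the guarantee extends to the binary hinge loss, but fails for two hinge outputs or three classes. The failure can be typical. For the multiclass hinge loss on linearly separable Gaussian data with many classes, a random ReLU ResNet with zero output weights is, with high probability, at an attracting local minimum of the worst possible value.

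## 1. Introduction

A residual network (ResNet) contains a linear model, obtained by switching off its residual branch. Shamir (2018) showed that, with one output, no local minimum is worse than this linear model. Kawaguchi and Bengio (2019) extended the result to several outputs and weakened the requirement on the convex loss from two derivatives to one. Later extensions also assume a differentiable loss (Chen, Lee, Garudadri, & Rao, 2021; Kawaguchi, Huang, & Kaelbling, 2019; Yun, Sra, & Jadbabaie, 2019).

Kawaguchi and Bengio interpret their theorem through a "deepening" map from classical models to ResNets, and ask what this map preserves. Differentiability excludes some central classical models, including support vector machines and least absolute deviations. The exclusion may look technical, since a convex function is differentiable almost everywhere and the theorem applies to every convex smoothing of it.

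This paper identifies the kinks that the theorem can tolerate. For a nondegenerate Lipschitz loss there are only two possibilities. Either the whole theorem survives, or a local minimum can retain an arbitrarily small fraction of the linear model's improvement over predicting zero. For the multiclass hinge loss, we show further that bad local minima occur at random weights, and on open sets of training data for every continuous nonlinear residual function.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $(\cdot)_+$ for the entrywise ReLU.

### 2.1. Model

We use the model of the earlier studies:

$$h(x,W,V,\theta)=Ws(x),\qquad s(x)=x+Vz(x,\theta). \tag{1}$$

Here $W\in\mathbb R^{d_y\times d_x}$, $V\in\mathbb R^{d_x\times d_z}$, and $z$ is an arbitrary residual function. Local minima are taken jointly in $(W,V,\theta)$.

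### 2.2. Optimization problem

Given a measurable loss $\ell:\mathbb R^{d_y}\times\mathcal Y\to[0,\infty)$ and a probability measure $\mu$, the objective is

$$L(W,V,\theta)=\mathbb E_{(x,y)\sim\mu}\,\ell(Ws(x),y).$$

Let $\phi_\theta(x)$ stack $x$ and $z(x,\theta)$. We require $\Phi_\theta(R)=\mathbb E\,\ell(R\phi_\theta(x),y)$ to be finite for all $R$ and $\theta$. The reference values are

$$L^*_{x,z}=\inf_R\Phi_\theta(R)\ \le\ L^*_x=\inf_R\mathbb E\,\ell(Rx,y)\ \le\ L_0=\mathbb E\,\ell(0,y).$$

A local minimum is *bad* if its value exceeds $L^*_x$. For a convex loss, $L$ is convex in $W$, so no local minimum has a value above $L_0$.

**Remark 1** (On ignored directions). The directions along which every $\ell(\cdot,y)$ is invariant form a subspace. Projecting the columns of $W$ onto its orthogonal complement preserves values and local minimality. We always make this reduction and identify the complement with $\mathbb R^k$, where $k\ge1$. For the $K$-class losses below, the complement is $\mathbf 1^\perp$ and $k=K-1$.

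### 2.3. Background

Besides a condition permitting differentiation under the expectation, the previous result assumes the following.

**PA1.** $d_y\le\min(d_x,d_z)$.

**PA2.** Every $\ell(\cdot,y)$ is convex and differentiable.

**Proposition 1** (Kawaguchi & Bengio, 2019). *Under PA1 and PA2, every local minimum has value $L^*_{x,z}$.*

The closest results on nondifferentiable losses concern other architectures. Laurent and von Brecht (2018a) gave a nondifferentiable convex objective for which a linear network has a suboptimal local minimum. They also studied hinge losses in linear and plain ReLU-type networks, with positive results in the binary case (2018b).

It is also known that a support vector machine can be optimal at a constant predictor (Rifkin, Pontil, & Verri, 1999). For the Crammer–Singer loss this happens when no class has a conditional majority (Liu, 2007). Section 3.2 shows that a residual branch can induce this degeneracy on noiseless, linearly separable data.

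## 3. Main results

Section 3.1 treats general convex losses. Section 3.2 gives stronger counterexamples for one standard loss.

### 3.1. Result for arbitrary convex loss and arbitrary measure

**Assumption A1.** $k\le d_x$.

**Assumption A2.** Every $\ell(\cdot,y)$ is convex.

For $S\subseteq\mathbb R^k$, define the space of subgradient jumps on $S$ by

$$J(S)=\operatorname{span}\{g-g' : g,g'\in\partial\ell(h,y),\ h\in S,\ y\in\mathcal Y\}.$$

Differentiability means that $J(\mathbb R^k)=\{0\}$. We replace it with the condition

$$a\notin J(a^\perp)\quad\text{for every nonzero }a\in\mathbb R^k. \tag{C}$$

The converse needs a nondegeneracy assumption. A *mixture* is an everywhere finite function $h\mapsto\int\ell(h,y)\,d\pi(y)$, where $\pi$ is a finite nonnegative measure.

**Assumption A3.** One of the following holds.

- **(a)** Every vector in $\mathbb R^k$ is the gradient at $0$ of a mixture. In addition, either $\ell$ is polyhedral, or some mixture is differentiable at $0$ and strongly convex near $0$.
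- **(b)** Some mixture satisfies $f(h)\ge f(0)+c|h|$ with $c>0$, and another is not minimized at $0$.

Here *polyhedral* means that each $\ell(\cdot,y)$ is a maximum of finitely many affine functions. Appendix C verifies A3 for the losses named below and shows that it cannot simply be dropped.

**Theorem 1.** *Suppose that A1 and A2 hold.*

*(i) If (C) holds, then for every $z$ and $\mu$, every local minimum has value $L^*_{x,z}$.*

*(ii) If (C) fails and A3 holds, then for every $d_z\ge1$ the ResNet with $z(x,\Theta)=(\Theta x)_+$ has a bad local minimum for some $\mu$ with finitely many inputs. If $\ell$ is Lipschitz in $h$, uniformly in $y$, then for every $\varepsilon>0$ the example can be chosen so that*

$$L_0-L(W,V,\Theta)\le\varepsilon\,(L_0-L^*_x). \tag{2}$$

Condition (C) does not involve $d_x$ or $d_z$, so widening the network never restores the guarantee. Call a loss *safe* if it has no bad local minimum for any $z$ and $\mu$.

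**Corollary 1.** *Suppose that A1 and A2 hold.*

*(i) A polyhedral loss satisfying A3 is safe if and only if $k=1$ and every $\ell(\cdot,y)$ is differentiable at $0$.*

*(ii) A loss $\rho(h-y)$, with $\rho$ coercive and $\mathcal Y=\mathbb R^k$, is safe if and only if $\rho$ is differentiable.*

*(iii) Let $k\ge3$, let $\mathcal Y=\mathbb R^k$, and let $\|\cdot\|$ be a norm. The loss $|h-y|^2+(\|h\|-1)_+$ is safe if and only if the norm comes from an inner product.*

Part (i) gives the following answers.

| Loss | Safe | Not safe |
|---|---|---|
| Hinge, $\sum_j(1-y_jh_j)_+$, with $y_j=\pm1$ | $k=1$ | $k\ge2$ |
| Absolute, $\sum_j\lvert h_j-y_j\rvert$, with $y_j\ne0$ | $k=1$ | $k\ge2$ |
| Weston–Watkins, $\sum_{j\ne y}(1+h_j-h_y)_+$ | $K=2$ | $K\ge3$ |
| Crammer–Singer, $(1+\max_{j\ne y}h_j-h_y)_+$ | $K=2$ | $K\ge3$ |

### 3.2. Results for the multiclass hinge loss

In this subsection, $\ell$ is the Crammer–Singer loss with $d_y=K$, so $L_0=1$. Call $(0,V_0,\theta_0)$ a *collapsed minimum* if there is $c>0$ such that

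$$L(W,V,\theta)\ge1+c\|W\|_F\quad\text{for all }W\text{ and all }(V,\theta)\text{ near }(V_0,\theta_0). \tag{3}$$

Such a point is a local minimum of the largest possible value.

**Assumption B1.** The input is $x\sim N(0,I_{d_x})$. The label is $j$ when the polar angle of the first two coordinates lies in $[2\pi(j-1)/K,\,2\pi j/K)$.

**Assumption B2.** The residual function is $(\Theta x)_+$, with $d_z=4d_x$. The matrix $\Theta_0$ has independent $N(0,1/d_x)$ entries.

**Theorem 2.** *Suppose that B1 and B2 hold and $4000\le K\le d_x$. Then $L^*_x=0$. Each of the following holds with probability tending to one as $d_x\to\infty$, where $K$ and $\tau$ may depend on $d_x$.*

*(i) For every $V_0$ with smallest singular value at least $4000/K$, the point $(0,V_0,\Theta_0)$ is a collapsed minimum.*

*(ii) Let $V_0$ be independent of $\Theta_0$, with independent $N(0,\tau^2/d_z)$ entries. If $\tau K\ge10^4$, then $(0,V_0,\Theta_0)$ is a collapsed minimum. If $\tau K\to0$, it is not a local minimum.*

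The constants are not optimized, but the order $1/K$ of the residual scale is sharp. PA1 holds here, and the inputs are isotropic. Nonlinearity is essential: if $z$ is linear, then $s$ is an invertible linear map for almost every $V$, and optimizing $W$ alone gives $L^*_x$.

These minima also affect training. By a *subgradient flow* we mean an absolutely continuous curve on which, at almost every time, $-\dot W$ is a partial subgradient of the objective and $-(\dot V,\dot\Theta)$ is a partial Clarke subgradient.

**Corollary 2.** *Fix a collapsed minimum from Theorem 2.*

*(i) Every subgradient flow started sufficiently near it reaches $W=0$ in finite time and stays there.*

*(ii) If training uses a convex differentiable loss uniformly within $\delta$ of $\ell$, a flow started at the minimum has hinge risk at least $1$ until time $c'/\delta$. Here $c'>0$ is independent of $\delta$.*

*(iii) Almost surely, the point is a collapsed minimum of the empirical risk for all sufficiently large i.i.d. samples.*

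Thus smoothing restores Proposition 1, but the escape time diverges as the smoothing vanishes. If we may choose the data, three classes and any nonlinearity suffice.

**Theorem 3.** *Let $K\ge3$ and $d_x\ge3$. Suppose that $z$ is jointly continuous and that $z(\cdot,\theta_0)$ is not linear for some $\theta_0$. Then there is a nonempty open set of input tuples, with $d_x$ examples per class, for which $L^*_x=0$ and the ResNet has a collapsed minimum.*

## 4. Proof idea and additional results

The proofs rest on four lemmas. The first describes what remains of Proposition 1 for every convex loss.

**Lemma 1** (Subgradients at a local minimum). *Assume A1 and A2. Let $(W,V,\theta)$ be a local minimum, and let $U$ be the range of $W$. Then $\Phi_\theta$ has a subgradient at $[W,\ WV]$ whose columns all lie in $U^\perp\cap J(U)$.*

**Lemma 2** (Realization by ReLU units). *Assume A2. Let $e$ be a unit vector in $\ker W_0$, and put $H=\{x:e^\top x<0\}$. Consider finite sums*

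$$F(W)=\sum_i f_i(Wx_i),\qquad f(h)=\sum_i\tilde f_i(t_ih),$$

*where $f_i,\tilde f_i$ are mixtures, $x_i\in H$ and $t_i>0$. Suppose that $(W_0,0)$ is a local minimum of $(W,s)\mapsto F(W)+f(Ws)$. For any $h^*$ and $\delta>0$, there is a measure with finitely many inputs for which the ResNet with $z=(\Theta x)_+$ has a local minimum satisfying, up to a common normalization,*

$$L=F(W_0)+f(0),\qquad L_0=F(0)+f(0),\qquad L^*_x\le F(W_0)+f(h^*)+\delta.$$

For the Crammer–Singer loss, write $\psi(h,y)=\max_{j\ne y}h_j-h_y$ and $\Psi(W)=\mathbb E\,\psi(Ws,y)$.

**Lemma 3** (Stability of collapse). *Suppose that $s$ is integrable and $\Psi(W)>0$ for all $W\ne0$. Then there is $c>0$ such that $\mathbb E\,\ell(Ws',y)\ge1+c\|W\|_F$ for all $W$ whenever $\mathbb E|s'-s|\le c$.*

**Lemma 4** (Fluctuation within classes). *Under B1 and B2, the following holds with probability tending to one. We have $\|\Theta_0\|_2\le3.1$, and for all $K$, all classes $j$ and all vectors $u,v$,*

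$$\mathbb E\big[\,|u^\top x+v^\top(\Theta_0x)_+|\ \big|\ y=j\big]\ge0.024\,|v|.$$

### 4.1. Proof overview of lemmas

Lemma 1 borrows the perturbation of Kawaguchi and Bengio (2019), which moves $V$ along $\ker W$. At a kink, different perturbed points may be certified by different subgradients, and $J(U)$ measures how they can differ. Lemma 2 keeps the ReLU units inactive on the inputs $x_i$ and uses them to cancel the skip connection on one further ray. Lemma 3 follows from homogeneity. Lemma 4 uses the quadratic Hermite component of the ReLU.

### 4.2. Proof overview of theorems

Seven examples show the mechanism of Theorem 1(ii). Take two hinge outputs and $d_x=2$. At each standard basis vector, use the label $(1,1)$ twice and $(-1,-1)$ once. Add the input $x_0=(2,-2)$ with label $(1,-1)$. Set

$$W_0=\mathbf 1\mathbf 1^\top,\qquad V=(-1,1)^\top,\qquad\Theta=(-1,-2),$$

so that $s(x_0)=0$. Near this point, the total loss at $W_0+\Delta$ is at least

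$$10+\big(1-\|s(x_0)\|_\infty\big)\sum_{i,j}|\Delta_{ij}|.$$

The point is therefore a local minimum of total loss $10$, while the linear predictor $W_0+I/2$ has total loss $9$. Separating the rows of $W$ has a first-order cost at the kinks and only a second-order benefit at $x_0$. We build this imbalance from any violation of (C).

In Theorems 2 and 3, the residual branch acts as noise that no linear readout can remove. In Theorem 2, that noise exceeds the distance, of order $1/K$, between the means of adjacent classes.

## 5. Conclusion

For nondegenerate convex losses with $k\le d_x$, condition (C) is exactly what deepening needs to preserve the linear baseline. Among the usual support vector machines, only the binary one meets it. For the Crammer–Singer loss, bad local minima survive perturbation of the data and attract training trajectories. A classification of the losses outside A3, and the best constants in Theorem 2, remain open.

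## Appendix A. Proofs of the lemmas

**Proof of Lemma 1.** Write $\Phi=\Phi_\theta$ and $R=[W,\ WV]$. The differential of $(W,V)\mapsto R$ is

$$\mathcal D(\dot W,\dot V)=[\dot W,\ \dot WV+W\dot V].$$

Since $\Phi$ is finite and convex, it is locally Lipschitz. Local minimality therefore gives $\Phi'(R;\mathcal D\xi)\ge0$ for all $\xi$, so $0$ minimizes the convex function $\xi\mapsto\Phi(R+\mathcal D\xi)$. The subdifferential chain rule (Rockafellar, 1970, Theorem 23.9) gives $G=[G_1,\ G_2]\in\partial\Phi(R)$ with

$$G_1+G_2V^\top=0,\qquad W^\top G_2=0. \tag{A.1}$$

Hence the columns of $G$ lie in $U^\perp$. If $U=\mathbb R^k$, we are done. Otherwise A1 provides a nonzero $u\in\ker W$.

Fix $b\perp J(U)$ and any vector $q$. Every prediction $R\phi_\theta(x)$ lies in $U$, so

$$g(t)=\ell\big((R+tbq^\top)\phi_\theta(x),y\big)$$

is differentiable at $0$. The quotient $(g(t)+g(-t)-2g(0))/t$ decreases to zero as $t\downarrow0$, and it is integrable at $t=1$. Thus $\Phi$ is differentiable at $R$ along $bq^\top$. It follows that $b^\top G'=b^\top G$ for every $G'\in\partial\Phi(R)$.

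For every small $v$, the point $(W,V+uv^\top,\theta)$ has the same $R$ and is also a local minimum. Applying (A.1) there gives $G'\in\partial\Phi(R)$ with

$$G'_1+G'_2V^\top+G'_2vu^\top=0.$$

Multiplying by $b^\top$ and using (A.1), we obtain $(b^\top G_2v)u^\top=0$. As $v$ is any small vector, $b^\top G_2=0$, and then $b^\top G_1=0$. So the columns of $G$ lie in $J(U)$. ∎

**Proof of Lemma 2.** Place the label measure of $f_i$ at $x_i$ and that of $\tilde f_i$ at $t_iTe$, where $T>0$. Set $\Theta=\mathbf 1e^\top$ and $V=-e\mathbf 1^\top/d_z$. Then $s(Te)=0$.

For nearby parameters, all units remain inactive at the $x_i$. By positive homogeneity, the unnormalized objective is $F(W)+f(Ws(Te))$. Since $s(Te)$ is continuous in the parameters, $(W_0,V,\Theta)$ is a local minimum.

The linear predictor $W_0+h^*e^\top/T$ has risk $F(W_0+h^*e^\top/T)+f(h^*)$. Take $T$ large. ∎

**Proof of Lemma 3.** By homogeneity and compactness, $\Psi(W)\ge3c\|W\|_F$ for some $c>0$. The function $\psi(\cdot,y)$ is $\sqrt2$-Lipschitz, so replacing $s$ by $s'$ lowers $\Psi(W)$ by at most $\sqrt2c\|W\|_F$. Finally, $\ell\ge1+\psi$. ∎

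**Proof of Lemma 4.** Put $m=d_x-2$. Split $x=(p,q)\in\mathbb R^2\times\mathbb R^m$, and split the rows of $\Theta_0$ as $(\alpha_i,\beta_i)$. Let $b_i=\beta_i/|\beta_i|$ and $\Gamma_{il}=(b_i^\top b_l)^2$. We claim that, with probability tending to one,

$$\|\Theta_0\|_2\le3.1,\qquad\max_i|\alpha_i|\le0.01,\qquad\min_i|\beta_i|\ge0.99,\qquad\Gamma\succeq0.99I. \tag{A.2}$$

For $n\ge n'$, all singular values of an $n\times n'$ standard Gaussian matrix lie within $\sqrt{n'}+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). This gives the first bound. The next two follow from Gaussian tails and a union bound.

The last bound is a kernel estimate of the kind studied by El Karoui (2010), and we prove it directly. Put $\kappa(a,b)=(a^\top b)^2-1/m$. Then

$$\Gamma=(1-1/m)I+\mathbf 1\mathbf 1^\top/m+E,$$

where $E$ has zero diagonal and off-diagonal entries $\kappa(b_i,b_l)$. For unit vectors $a,a'$ and a uniform unit vector $b$,

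$$\mathbb E_b[\kappa(a,b)\kappa(b,a')]=\frac{2\kappa(a,a')}{m(m+2)},\qquad\mathbb E_b\,\kappa(a,b)^4=O(m^{-4}).$$

In $\mathbb E\operatorname{tr}E^4$, the $O(m^4)$ terms with four distinct indices are therefore each $O(m^{-6})$. The other $O(m^3)$ terms are each $O(m^{-4})$ by Hölder's inequality. Hence $\|E\|_2\to0$ in probability, proving (A.2).

Assume (A.2). By scaling, take $|v|=1$. Fix $p$ with $|p|\le4$, and let $g(q)$ be the even part in $q$ of $u^\top x+v^\top(\Theta_0x)_+$. The term $u^\top x$ contributes only a constant to $g$. The even part of $r\mapsto(t+r)_+$ is $\frac12$-Lipschitz, so $g$ is $1.55$-Lipschitz.

Let $\varphi$ be the standard normal density. Gaussian integration by parts shows that the degree-two Hermite component of $g$ is

$$\sum_iv_i\lambda_i\frac{(b_i^\top q)^2-1}{\sqrt2},\qquad\lambda_i=\frac{|\beta_i|}{\sqrt2}\,\varphi\!\left(\frac{\alpha_i^\top p}{|\beta_i|}\right)\ge0.278.$$

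The displayed Hermite polynomials have covariance matrix $\Gamma$. Hence $S:=\mathbb E_qg^2\ge0.075$. The Gaussian Poincaré inequality, applied to $g^2$, gives $\mathbb E_qg^4\le S^2+9.61S$. By Hölder's inequality,

$$\mathbb E_q|g|\ge\frac{S^{3/2}}{(\mathbb E_qg^4)^{1/2}}\ge\frac S{\sqrt{S+9.61}}\ge0.02409.$$

Taking the even part cannot increase the $L^1$ norm. Moreover, $q$ is independent of $(p,y)$, and $\Pr(|p|\le4\mid y=j)=1-e^{-8}$. Averaging over $p$ proves the lemma. ∎

## Appendix B. Proofs of the theorems

We first record a fact about polyhedral losses:

$$J(\{h_0\})=\mathbb R^k\quad\text{for some }h_0. \tag{B.1}$$

By Remark 1, we can choose finitely many labels whose losses have no common invariant direction. Let $g$ be the sum of these losses. A line in its epigraph would be horizontal, because $g\ge0$. Each summand would then be bounded on a line, and hence invariant in its direction. So the epigraph contains no line and has a vertex $(h_0,g(h_0))$. The set $\partial g(h_0)$ has nonempty interior and is the sum of the individual subdifferentials. This proves (B.1).

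**Proof of Theorem 1(i).** Take the subgradient from Lemma 1. A nonzero column $a$ would satisfy $U\subseteq a^\perp$ and $a\in J(U)\subseteq J(a^\perp)$, contradicting (C). Thus the subgradient is zero, and $[W,\ WV]$ minimizes $\Phi_\theta$. ∎

**Proof of Theorem 1(ii).** We construct functions to which Lemma 2 applies.

*Case of A3(b).* Take $W_0=0$, any unit vector $e$, and a basis contained in $H$. Placing the first mixture of A3(b) at the basis vectors gives $F(W)\ge F(0)+c\|W\|_F$ for some $c>0$. Let $f$ be the second mixture. For $g\in\partial f(0)$,

$$f(Ws)\ge f(0)-|g|\,|s|\,\|W\|_F.$$

So $(0,0)$ is a local minimum of $F(W)+f(Ws)$. Lemma 2 gives a bad local minimum with $L=L_0$.

*Case of A3(a).* Choose a unit vector $a\in J(a^\perp)$. There are finitely many points $h_j\in a^\perp$, labels $y_j$ and vectors $g_j,a_j$ such that

$$g_j\pm a_j\in\partial\ell(h_j,y_j),\qquad a\in\operatorname{span}\{a_j\}.$$

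If $\ell$ is polyhedral, we arrange that all $h_j$ coincide. This is automatic when $k=1$. When $k\ge2$, use (B.1) and choose $a\perp h_0$.

Choose $W_0$ with range $\operatorname{span}\{h_j\}$. Then $a^\top W_0=0$, and $\ker W_0\ne\{0\}$ by A1. Fix a unit vector $e\in\ker W_0$, define $H$ as in Lemma 2, and let $\Pi$ be the orthogonal projection onto $\ker W_0$.

*Step 1: examples at the kinks.* The affine space $A_j=\{x:W_0x=h_j\}$ meets $H$ in a nonempty relatively open set. Choose a finite set $X_j\subset A_j\cap H$ with affine hull $A_j$. The function $F(W)=\sum_j\sum_{x\in X_j}\ell(Wx,y_j)$ satisfies, for some matrix $G$,

$$F(W_0+\Delta)\ge F(W_0)+\langle G,\Delta\rangle+\sum_j\sum_{x\in X_j}|a_j^\top\Delta x|.$$

The last sum is a seminorm in $\Delta$. If it vanishes, each $a_j^\top\Delta$ vanishes on $\operatorname{span}A_j\supseteq\ker W_0$, and so $a^\top\Delta\Pi=0$. By finite dimensionality, the sum is at least $c|a^\top\Delta\Pi|$ for some $c>0$. In the polyhedral case, $\operatorname{span}A_j=\mathbb R^{d_x}$, and the sum is at least $c|a^\top\Delta|$.

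In the nonpolyhedral case, A3(a) supplies a mixture $f_0$ that is strongly convex near $0$ and has $\nabla f_0(0)=0$. Indeed, we can cancel the gradient of the given mixture by adding another. Add $\sum_lf_0(Wx_l)$ to $F$, where the $x_l\in H$ are short vectors forming a basis. This changes $G$ and adds a positive multiple of $\|\Delta\|_F^2$ to the lower bound for small $\Delta$.

*Step 2: cancelling the linear term.* Take $2k$ mixtures whose gradients at $0$ are the signed standard basis vectors, and a basis $x_l\in H$. Their subgradients $g$ at $tW_0x_l$ converge to those gradients as $t\downarrow0$. Positive spanning is preserved by small perturbations. So, for small $t>0$, the resulting matrices $gx_l^\top$ positively span $\mathbb R^{k\times d_x}$.

A nonnegative combination of these mixtures, placed at the inputs $tx_l$, therefore has subgradient $-G$ at $W_0$. Add it to $F$. For some $c>0$ and all small $\Delta$, we now have

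$$F(W_0+\Delta)-F(W_0)\ge\begin{cases}c|a^\top\Delta|&\text{if $\ell$ is polyhedral},\\ c|a^\top\Delta\Pi|+c\|\Delta\|_F^2&\text{otherwise}.\end{cases}$$

*Step 3: the remaining ray.* Let $f_a$ be a mixture with $\nabla f_a(0)=-a$, and fix any $\eta>0$. Write $h=(W_0+\Delta)s$, so that $a^\top h=a^\top\Delta s$. We choose $f$ so that

$$D:=\eta F(W_0+\Delta)+f(h)-\eta F(W_0)-f(0)$$

is nonnegative near $(\Delta,s)=(0,0)$.

In the polyhedral case, take $f=f_a$. Then $D\ge(\eta c-|s|)|a^\top\Delta|\ge0$ for small $s$.

Otherwise, take $f(h)=f_a(h)+M\lambda^{-2}f_0(\lambda h)$ with $M,\lambda>0$. After decreasing $c$ independently of $M$ and $\lambda$, we have $f(h)\ge f(0)-a^\top h+cM|h|^2$ near $0$. Let $B=\|W_0^\dagger\|_2$, where $\dagger$ denotes the pseudoinverse. The identity $s=\Pi s+W_0^\dagger(h-\Delta s)$ gives

$$|a^\top h|\le|s|\,|a^\top\Delta\Pi|+B\|\Delta\|_F|h|+B|s|\,\|\Delta\|_F^2.$$

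For small $\Delta$ and $s$, it follows that

$$D\ge\tfrac12\eta c\|\Delta\|_F^2-B\|\Delta\|_F|h|+cM|h|^2.$$

This is nonnegative once $M\ge B^2/(2\eta c^2)$.

In both cases $\nabla f(0)=-a$, so $0$ does not minimize $f$. Lemma 2, applied to $\eta F$ and $f$, gives a bad local minimum.

*Step 4: the size of the gap.* Suppose that $\ell$ is Lipschitz. Fix $h^*$ with $f_a(0)-f_a(h^*)=3\delta>0$. Choose $\eta$ so that $\eta(F(0)-F(W_0))\le\varepsilon\delta$. In the nonpolyhedral case, choose $M$ as above, and then choose $\lambda$ so large that

$$M\lambda^{-2}\big(f_0(\lambda h^*)-f_0(0)\big)\le\delta.$$

Before normalization, Lemma 2 gives $0\le L_0-L\le\varepsilon\delta$ and $L-L^*_x\ge\delta$. This proves (2). ∎

**Proof of Corollary 1.** A3 is assumed in (i) and verified for (ii) and (iii) in Appendix C. It suffices to decide when (C) holds.

(i) For $k=1$, (C) is differentiability at $0$. For $k\ge2$, any nonzero $a$ orthogonal to the point in (B.1) violates (C).

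(ii) A suitable label moves any kink of $\rho$ to $h=0$. Every nonzero $a\in J(\{0\})$ then violates (C). If there is no kink, (C) holds.

(iii) If $\|h\|^2=h^\top Qh$ with $Q\succ0$, then $J(a^\perp)=Q(a^\perp)$. The equations $a=Qh$ and $a^\top h=0$ force $a=0$, so (C) holds.

Conversely, assume (C) and fix $a\ne0$. There is $b\perp J(a^\perp)$ with $a^\top b\ne0$. Let $h\in a^\perp$ have $\|h\|=1$, and let $g$ be a subgradient of the norm at $h$. Both $0$ and $g$ are subgradients of $(\|\cdot\|-1)_+$ there, so $g\in J(a^\perp)$. Consequently,

$$\|h+tb\|\ge g^\top(h+tb)=1\quad\text{for all }t.$$

The projection onto $a^\perp$ along $b$ thus has norm one. Now apply the Blaschke–Kakutani characterization (James, 1947; Kakutani, 1939): if every linear hyperplane of a real normed space of finite dimension at least three is the range of a norm-one projection, then the norm comes from an inner product. ∎

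**Proof of Theorem 2.** Let $p$ denote the first two coordinates of $x$. Let $R^*$ have as its rows the unit bisectors of the sectors, padded with zeros. Then $\psi(R^*x,y)<0$ almost surely. The risk of $\lambda R^*$ tends to zero as $\lambda\to\infty$, so $L^*_x=0$.

*(i)* Work on the event of Lemma 4. Index classes modulo $K$, and write $\mathbb E_j$ for expectation given $y=j$. Let $w_j^\top$ be the rows of $W$, and put

$$u_j=w_{j+1}-w_j,\qquad v_j=V_0^\top u_j,\qquad f_j=h_{j+1}-h_j=u_j^\top x+v_j^\top(\Theta_0x)_+.$$

Rotating $p$ by $2\pi/K$ carries the distribution of each class to that of the next. The mean displacement is at most $(2\pi/K)\sqrt{\pi/2}<8/K$. Since $|u_j|\le K|v_j|/4000$ and $K\ge4000$, for all $j,l$ we have

$$|\mathbb E_{l+1}f_j-\mathbb E_lf_j|\le\frac8K\big(|u_j|+3.1|v_j|\big)\le0.0082\,|v_j|. \tag{B.2}$$

The quantity $\psi(h,j)$ is at least each of

$$\max(h_{j+1},h_{j+2})-h_j=f_j+\tfrac12f_{j+1}+\tfrac12|f_{j+1}|,$$

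$$\max(h_{j-1},h_{j-2})-h_j=-f_{j-1}-\tfrac12f_{j-2}+\tfrac12|f_{j-2}|.$$

Average these two bounds, take expectations and reindex. This gives

$$\Psi(W)\ge\frac1{4K}\sum_j\Big[(\mathbb E_{j-1}+\mathbb E_{j+2})|f_j|+2(\mathbb E_j-\mathbb E_{j+1})f_j+(\mathbb E_{j-1}-\mathbb E_{j+2})f_j\Big].$$

By Lemma 4 and (B.2), the $j$th summand is at least

$$(2\cdot0.024-5\cdot0.0082)|v_j|=0.007\,|v_j|.$$

Since $V_0^\top$ is injective, $\Psi(W)>0$ unless all rows of $W$ coincide. By Remark 1, that means $W=0$. The map $(V,\Theta)\mapsto s$ is continuous into $L^1(\mu)$, so Lemma 3 gives (3).

*(ii)* By the singular value bound quoted in Appendix A, the smallest singular value of $V_0$ is at least $0.4\tau$ with probability tending to one. Part (i) proves the first assertion.

Now suppose that $\tau K\to0$. Let $\xi$ be the first two coordinates of $V_0(\Theta_0x)_+$, and put $r=|p|$. When $\|\Theta_0\|_2\le3.1$, we have $\mathbb E_{V_0}|\xi|^2\le5\tau^2|x|^2/d_x$. Since $\mathbb Er=\mathbb Er^{-1}=\sqrt{\pi/2}$, Markov's inequality gives

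$$K^2\,\mathbb E_x\big[|\xi|^2(1+1/r)\big]\to0\quad\text{in probability}. \tag{B.3}$$

Take $h=R^*s(x)$. Let $\alpha\in[-\pi/K,\pi/K]$ be the angle of $p$ from its own bisector. Another class $j$ has its bisector at a relative angle $2\omega$, where $\omega\in[\pi/K,\pi-\pi/K]$. Put $t=\sin(\omega-\alpha)\ge0$. Using $\sin\omega\le t+\pi/K$, we obtain

$$h_j-h_y\le2\sin\omega\,(|\xi|-rt)\le\frac{|\xi|^2}{2r}+\frac{2\pi|\xi|}K.$$

By (B.3), the right side has mean $o(K^{-2})$ in probability.

On the event $\{r\ge1,\ |\alpha|\le\pi/(2K),\ |\xi|\le1/(2K)\}$, we have $t\ge1/K$ and $\sin\omega\ge2/K$. The middle expression is then at most $-2/K^2$ for every $j\ne y$. By (B.3), this event has probability $e^{-1/2}/2-o(1)$. Hence $\Psi(R^*)<0$ with probability tending to one.

By dominated convergence, $\Psi(R^*)$ is the directional derivative of $L$ at $W=0$ along $R^*$. The point is therefore not a local minimum. ∎

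**Proof of Corollary 2.** We treat (i) and (ii) together, with $\delta=0$ in (i). A convex loss within $\delta$ of $\ell$ has the same asymptotic slopes as $\ell$. It is therefore $\sqrt2$-Lipschitz and invariant along $\mathbf 1$.

Fix a ball of radius $r$ about $(V_0,\Theta_0)$ on which (3) holds. While the flow remains in this ball, convexity in $W$ and the Lipschitz bound give

$$\frac d{dt}\tfrac12\|W\|_F^2\le2\delta-c\|W\|_F,\qquad\|(\dot V,\dot\Theta)\|_F\le B\|W\|_F,$$

where $B$ is independent of $\delta$.

If $\delta=0$, then $W$ reaches zero by time $\|W(0)\|_F/c$ and stays there. The other weights move by at most $B\|W(0)\|_F^2/c$, so a sufficiently close trajectory never leaves the ball.

If $\delta>0$ and $W(0)=0$, then $\|W\|_F\le2\delta/c$ until the flow leaves the ball. Leaving takes time at least $rc/(2B\delta)$, and (3) applies until then.

For (iii), apply the uniform law of large numbers to $\Psi$ on the compact sphere $\|W\|_F=1$, and then use Lemma 3. ∎

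**Proof of Theorem 3.** Write $d=d_x$, and let $\zeta$ be a nonlinear coordinate of $z(\cdot,\theta_0)$. A continuous additive function is linear. Thus there are $x_1,x_2$ with $\zeta(x_1+x_2)\ne\zeta(x_1)+\zeta(x_2)$, and by continuity we may take them linearly independent.

Extend them to independent vectors $x_1,\dots,x_{d-1}$, and put $x_d=x_1+x_2$. Let $e$ be a unit normal to their span. Choose $V_0$ so that $s(x)=x+\zeta(x)e$. The vector $s(x_d)-s(x_1)-s(x_2)$ is a nonzero multiple of $e$, so the $s(x_i)$ span $\mathbb R^d$.

First give each $x_i$ every label once. If $h_{(1)}\ge\dots\ge h_{(K)}$ are the sorted scores, then

$$\sum_{j=1}^K\psi(h,j)=\sum_{j=3}^K\big(h_{(1)}-h_{(j)}\big)\ge h_{(1)}-h_{(K)}. \tag{B.4}$$

Hence $\Psi(W)>0$ for $W\ne0$. By Lemma 3 and continuity, $(0,V_0,\theta_0)$ is a collapsed minimum for all sufficiently small perturbations of these $Kd$ inputs.

Choose $\lambda\perp e$ with $\lambda^\top x_i=1$ for $i<d$. Move the copy of $x_i$ with label $j$ to $x_i+\varepsilon j(\lambda^\top x_i)e$. At this input, the linear score

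$$x\mapsto2l\,e^\top x/\varepsilon-l^2\lambda^\top x$$

of class $l$ equals $(\lambda^\top x_i)\big(j^2-(l-j)^2\big)$. It is uniquely maximized at $l=j$.

For small $\varepsilon>0$, the data are therefore strictly separable and the minimum is still collapsed. Both properties persist on an open neighborhood of the inputs. Scaling the separator gives $L^*_x=0$. ∎

## Appendix C. On the nondegeneracy assumption

The hinge, absolute and Weston–Watkins losses in the table are polyhedral and differentiable at $0$. Their gradients there are $-y$, $-\operatorname{sign}(y)$ and $\mathbf 1-Ke_y$, respectively, where $e_y$ is a standard basis vector. Each family positively spans the reduced output space, so A3(a) holds.

For the Crammer–Singer loss with $K\ge3$, (B.4) shows that the uniform mixture has the growth required in A3(b). The loss of a single label is not minimized at $0$.

The loss in Corollary 1(iii) is strongly convex and has gradient $-2y$ at $0$, so it satisfies A3(a).

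For Corollary 1(ii), convolve $\rho$ with a smooth, compactly supported probability density. The result $\bar\rho$ is smooth and coercive, and its translates are mixtures. Fix a large ball. For all small $g$, the function $\bar\rho(h)-g^\top h$ has an interior minimizer on this ball, where $\nabla\bar\rho=g$. For small $\varepsilon>0$, the function $\bar\rho(h)-\varepsilon|h|^2$ also has an interior minimizer, where $\nabla^2\bar\rho\succeq2\varepsilon I$. Translating and scaling gives A3(a).

Finally, Theorem 1(ii) needs some such assumption. The perceptron loss $(-yh)_+$ violates (C), yet every local minimum has value $L_0=0$.

## References

Chen, K.-L., Lee, C.-H., Garudadri, H., & Rao, B. D. (2021). ResNEsts and DenseNEsts: Block-based DNN models with improved representation guarantees. *NeurIPS*.

Davidson, K. R., & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.

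El Karoui, N. (2010). The spectrum of kernel random matrices. *Annals of Statistics*, 38.

James, R. C. (1947). Inner products in normed linear spaces. *Bulletin of the American Mathematical Society*, 53.

Kakutani, S. (1939). Some characterizations of Euclidean space. *Japanese Journal of Mathematics*, 16.

Kawaguchi, K., & Bengio, Y. (2019). Depth with nonlinearity creates no bad local minima in ResNets. *Neural Networks*, 118.

Kawaguchi, K., Huang, J., & Kaelbling, L. P. (2019). Every local minimum value is the global minimum value of induced model in nonconvex machine learning. *Neural Computation*, 31.

Laurent, T., & von Brecht, J. (2018a). Deep linear networks with arbitrary loss: All local minima are global. *ICML*.

Laurent, T., & von Brecht, J. (2018b). The multilinear structure of ReLU networks. *ICML*.

Liu, Y. (2007). Fisher consistency of multicategory support vector machines. *AISTATS*.

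Rifkin, R., Pontil, M., & Verri, A. (1999). A note on support vector machine degeneracy. *ALT*.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Shamir, O. (2018). Are ResNets provably better than linear predictors? *NeurIPS*.

Yun, C., Sra, S., & Jadbabaie, A. (2019). Are deep ResNets provably better than linear predictors? *NeurIPS*.
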